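# Under Relative Curvature Bounds, Conditioning Costs Only log log κ: The Kernel Regime of Many-Head Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees that a wide network follows its neural tangent kernel (NTK) for all time usually require a width polynomial in the kernel's condition number $\kappa$. A recent analysis concludes from such requirements that attention is never in the kernel regime on realistic data. Here the polynomial dependence is removed whenever the initial kernel error and the curvature are small *relative to the kernel*.

For square-loss gradient flow with relative curvature $\beta$ and a kernel solution of norm at most $B$, the network stays within $O(\beta B^2\log\log\kappa)$ of its linearization, provided $\beta B\log\log\kappa$ is small. The bound covers all times and test inputs, and an explicit linear-attention head attains it. For ridge-regularized convex losses, Gauss–Newton influence estimates match local retraining to relative error $O(\beta B)$ when $\beta B$ is small.

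Three consequences follow for centered models with bounded $B$.

1. One layer of trainable linear attention in dimension $d$ needs $O(d\log^2 d)$ heads on every dataset.
2. Linear-attention transformers of any fixed depth, without normalization layers, need a head count polynomial in the number of tokens and the head size, again on every dataset.
3. One softmax layer with bounded tokens and uniform initialization needs a head count polylogarithmic in the sample size and in the smaller of the training time and the inverse smallest positive NTK eigenvalue. The exponent depends on the number of parameters per head.

## 1 Introduction

NTK theory replaces a wide network by a kernel method (Jacot et al., 2018). Its standard proof compares every perturbation of the kernel with the smallest eigenvalue, so the width it demands grows polynomially as that eigenvalue shrinks.

Anonymous (2026) draws out the consequence for attention. For trainable linear attention with $H$ heads, the criterion

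$$\|K_H-K_\infty\|\le\varepsilon\,\lambda^+_{\min}(K_\infty)\tag{1}$$

requires $H$ of order $\kappa^2/\varepsilon^2$, where $\kappa$ is the effective condition number of the input Gram matrix (Theorem 4.10 and Corollary C.13 there). On image data this is $10^{15}$ heads or more. That paper concludes that the kernel regime is out of reach and that kernel-based influence scores lack a foundation.

Influence methods, however, need accurate predictions and accurate retraining effects, and these might be available long before (1) holds. The question studied here is *how much conditioning really costs when the goal is that training and retraining follow the kernel.*

### 1.1 Contributions

Theorem 4.1 is a lazy-training theorem for the square loss with no lower bound on any eigenvalue. It assumes relative bounds on the initial kernel error and the curvature, and a bound $B$ on the norm of the kernel solution. The spectrum enters only through a factor of order at most $\min(\log\log\kappa,\log\operatorname{rank})$. Theorem 4.2 shows that this factor is sharp under those hypotheses. Theorem 4.3 gives relative accuracy of influence estimates for ridge-regularized convex losses, with no spectral factor.

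Theorems 4.4 and 4.6 verify the hypotheses, uniformly over datasets, for the trainable model of Anonymous (2026) and for deep linear-attention transformers without normalization. For bounded $B$, the failure of (1) therefore does not exclude the kernel regime.

Theorem 4.7 treats one softmax layer with bounded tokens and uniform initialization. For fixed head dimensions, sample size and $B$, the NTK approximation lasts for a time exponential in a power of $H$.

## 2 Related Work

**Lazy training.** The all-time results of Du et al. (2019), Lee et al. (2019) and Chizat et al. (2019) need a width or output scale polynomial in the inverse smallest eigenvalue. Without a spectral assumption, Boix-Adserà & Littwin (2023) bound the discrepancy on training inputs by $O(T/\sqrt m)$ at time $T$ and width $m$. Their bound is tight for models with an absolute curvature bound.

**Attention.** Hron et al. (2020) derive the infinite-head NTK, and Sakai et al. (2025) show that finitely many heads give a non-Gaussian limit. Arda et al. (2026) bound the training loss of projected gradient descent on shallow softmax transformers, with logarithmically many heads and no eigenvalue assumption. That guarantee does not compare the network with the kernel predictor at other inputs.

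**Relative bounds.** Multiplicative kernel approximation is standard for random features (Avron et al., 2017) and polynomial sketches (Ahle et al., 2020). Zhang & Peyré (2026) use a relative bound at initialization to prove convergence for two-layer linear networks.

The curvature hypothesis below is a form of the affine covariant Lipschitz, or range invariance, condition from inverse problems. Kaltenbacher (2023) uses range invariance for variational and Newton-type methods and emphasizes that it does not depend on the observation operator. Here the dataset plays the role of that operator. Gradient methods in that literature are usually analyzed under the different tangential cone condition (Hanke et al., 1995).

**Influence.** The estimator below is the Gauss–Newton form of the influence function (Koh & Liang, 2017) that underlies TRAK (Park et al., 2023). Zhang & Zhang (2022) analyze NTK influence for ridge-regularized two-layer ReLU networks, and Tong et al. (2026) analyze the approximation steps of TRAK.

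**Techniques.** Gradient flow on a quadratic can have length of order $\sqrt{\log\kappa}$ times its displacement (Gupta et al., 2021), so a doubly logarithmic bound needs more than path length. The proof uses the endpoint case of the integral of Young (1936), through the logarithmic interpolation argument of Hadac et al. (2009). The lower bound uses the logarithmic growth of triangular truncation (Kwapień & Pełczyński, 1970). The deep Hessian estimate follows the method of Liu et al. (2020), and the softmax argument uses polynomial sampling bounds as in Cohen et al. (2013).

## 3 Methodology

**Problem setup.** Let $f(\theta)\in\mathbb R^n$ list the outputs of a $C^2$ model on $n$ inputs, training and test inputs together. Write $J(\theta)$ for its Jacobian, $K(\theta)=J(\theta)J(\theta)^\top$ and $K_0=K(\theta_0)$. Every model is centered by subtracting its initial output, so $f(\theta_0)=0$. Unmarked norms are Euclidean or operator norms.

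For labels $y$ and sample weights $w\in[0,1]^n$, put $\mathsf W=\operatorname{diag}(w)$ and

$$\mathcal L(\theta)=\tfrac12\|\mathsf W^{1/2}(f(\theta)-y)\|^2 .$$

Test inputs and deleted examples have weight zero. Let $\theta_t$ be the gradient flow of $\mathcal L$ from $\theta_0$. Let $\theta^{\rm lin}_t$ be the same flow for the model $J(\theta_0)(\theta-\theta_0)$.

**The kernel solution.** Fix a reference kernel $K\succeq0$, which in the applications is the infinite-head NTK. Its flow is $\dot f^K_t=K\mathsf W(y-f^K_t)$ with $f^K_0=0$. On the range of $K$ put $\|v\|_K=(v^\top K^+v)^{1/2}$. This norm controls each prediction, since $|v_i|\le\sqrt{K_{ii}}\,\|v\|_K$.

The quantity $B_T=\|f^K_T\|_K$ is nondecreasing in $T$, with limit $B_\infty$. It is at most the norm of any vector in the range of $K$ that fits the training labels.

Let $N$ count the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain an eigenvalue of $\mathsf W^{1/2}K\mathsf W^{1/2}$. Let $\kappa$ be the ratio of the largest to the smallest positive eigenvalue of this matrix. The spectrum enters only through

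$$\ell=\log(2+N),\qquad N\le\min\{\operatorname{rank}K,\ 2+\log_2\kappa\}.$$

**Definition 3.1 (Relative Regularity).** The model is *$(\rho,\beta)$-regular at radius $R$* if, for all $\alpha\in\mathbb R^n$ and $\|\theta-\theta_0\|\le R$,

$$|\alpha^\top(K_0-K)\alpha|\le\rho\,\alpha^\top K\alpha,\qquad \|\nabla^2(\alpha^\top f)(\theta)\|\le\beta\sqrt{\alpha^\top K\alpha}.$$

For a random model, $\rho$ and $\beta_R$ denote the smallest such constants.

Regularity survives any linear map of the outputs, however ill-conditioned, when $K$ is transformed accordingly.

### 3.1 Attention Architectures

Below, $a_h\in\{\pm1\}$ are fixed signs and $p$ is the head size.

**Definition 3.2 (Trainable Linear Attention; Anonymous, 2026).** For $X\in\mathbb R^{n\times d}$, a scale $s>0$ and a fixed nonzero symmetric context matrix $M$, let

$$f=\frac1{s\sqrt H}\sum_{h=1}^Ha_h\,XW_Q^h(W_K^h)^\top Mw_V^h,\qquad W_Q^h,W_K^h\in\mathbb R^{d\times p},\quad w_V^h\in\mathbb R^d .$$

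The transductive choice is $M=X^\top X$. Deleting an example leaves $M$ unchanged. *Independent initialization* uses i.i.d. standard Gaussian entries. *Aligned initialization* uses $p=d$, $W_Q^h=W_K^h=\sqrt{d/2}\,O_h$ with $O_h$ orthogonal, and independent $w_V^h\sim\mathcal N(0,I/d)$.

**Definition 3.3 (Deep Linear-Attention Transformer).** Let the rows of $X\in\mathbb R^{n\times d}$ be all tokens of all sequences. Put $m=Hp$, and index hidden coordinates by pairs $hb\in[H]\times[p]$. Start from $Z=W_EX^\top\in\mathbb R^{m\times n}$. Each of $D$ blocks has its own $m\times m$ matrices and computes

$$(\mathsf q,\mathsf k,\mathsf v)=m^{-1/2}(W_QZ,W_KZ,W_VZ),\qquad Z\leftarrow Z+m^{-1/2}W_O\,\mathsf o .$$

An attention block, with an arbitrary fixed mask $\mu\in\mathbb R^{n\times n}$, uses

$$\mathsf o_{hb,i}=p^{-1/2}\sum_{j=1}^n\sum_{b'=1}^p\mu_{ij}\,\mathsf q_{hb',i}\,\mathsf k_{hb',j}\,\mathsf v_{hb,j}.$$

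A gated feed-forward block uses the entrywise product $\mathsf o=\mathsf q\odot\mathsf k$. The output is $f=Z^\top a/\sqrt m$. All matrices and the readout $a\in\mathbb R^m$ are trained from i.i.d. standard Gaussian entries.

**Definition 3.4 (Softmax Attention).** Input $i$ consists of a query token $x_{i0}$ and any finite positive number of context tokens $x_{ij}$, all in the unit ball of $\mathbb R^d$. A head has $k=2dp+d$ parameters $\vartheta=(W_Q,W_K,w_V)$ and output

$$\psi_i(\vartheta)=\sum_j\operatorname{softmax}_j\!\big(x_{i0}^\top W_QW_K^\top x_{ij}/\sqrt p\big)\,w_V^\top x_{ij}.$$

The model is $f_i=H^{-1/2}\sum_ha_h\psi_i(\vartheta_h)$. The $\vartheta_h$ start i.i.d. uniform on $[-\sigma,\sigma]^k$, and $K_\infty=\mathbb EK_0$.

## 4 Theoretical Analysis

The argument has two stages:

architecture $\xrightarrow{\text{§4.1–4.2}}$ relative regularity $\xrightarrow{\text{Thms 4.1, 4.3}}$ kernel dynamics and accurate influence.

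Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

**Theorem 4.1 (Lazy Training Without an Eigenvalue Floor).** *Let $T\in(0,\infty]$ and $B\ge B_T$. Suppose $f$ is $(\rho,\beta)$-regular at radius $3B>0$ and $\rho+\beta B\ell\le c$. Then for every finite $t\le T$,*

$$\|\theta_t-\theta_t^{\rm lin}\|\le C\beta B^2\ell,\qquad \|f(\theta_t)-f^K_t\|_K\le C(\rho B+\beta B^2\ell),\tag{2}$$

$$(1-\epsilon)K\preceq K(\theta_t)\preceq(1+\epsilon)K,\qquad\epsilon=C(\rho+\beta B).\tag{3}$$

Proof in Appendix A. The bound has no separate dependence on the horizon or the number of parameters. It includes inputs of weight zero, which need not resemble the training data.

**Theorem 4.2 (The Double Logarithm Is Sharp).** *Let $N\ge2$ and $\beta,B>0$ satisfy $\beta B\log(2+N)\le c$. There is a linear-attention head with a fixed query and a deterministic initialization, together with $N$ training inputs and one test input, such that:*

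- *the model is $(0,\beta)$-regular at every radius, with $B_\infty=B$ and $\kappa=2^{N-1}$;*
- *at the test input, the kernel has diagonal entry $1$ and the kernel flow predicts $0$ at all times;*
- *the network's test prediction converges to a value at least $c\beta B^2\log(2+N)$.*

Proof in Appendix B. The flow learns one dyadic scale of the spectrum after another. In this example, each pair of scales moves the test prediction slightly, and all these movements have the same sign.

For influence, fix $\lambda>0$. For a convex differentiable loss $L:\mathbb R^n\to\mathbb R$, put

$$\Phi_L(\theta)=L(f(\theta))+\tfrac\lambda2\|\theta-\theta_0\|^2,\qquad v_L=\operatorname*{arg\,min}_{v\in\operatorname{range}K}\Big\{L(v)+\tfrac\lambda2\|v\|_K^2\Big\}.$$

Call $L$ *admissible* if $\|v_L\|_K\le B$.

**Theorem 4.3 (Relative Accuracy of Influence).** *Suppose $f$ is $(\rho,\beta)$-regular at radius $3B>0$ and $\rho+\beta B\le c$. For admissible $L$, the objective $\Phi_L$ has exactly one stationary point $\theta_L$ in that ball. This point minimizes $\Phi_L$ over the ball, and $\|f(\theta_L)-v_L\|_K\le C(\rho+\beta B)B$.*

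*For a second admissible loss $L'$, let $\hat\theta$ minimize $\Phi_{L'}$ with $f$ replaced by its linearization at $\theta_L$. The retraining effect $\Delta=f(\theta_{L'})-f(\theta_L)$ and its estimate $\hat\Delta=J(\theta_L)(\hat\theta-\theta_L)$ satisfy*

$$\|\hat\Delta-\Delta\|_K\le C\beta B\,\|\Delta\|_K.\tag{4}$$

Proof in Appendix C. The change from $L$ to $L'$ may delete or relabel any group of examples, and logistic losses are allowed. For the square loss and one deletion, $\hat\Delta$ is the Sherman–Morrison estimate at the trained parameters. The relative error in (4) stays small even when the effect itself is tiny.

### 4.1 Linear Attention on Arbitrary Data

**Theorem 4.4 (One Layer).** *In Definition 3.2, take $K=\mathbb EK_0$ and $r=\operatorname{rank}X$. For all $X,M,s,H,R$, independent initialization gives*

$$\mathbb E\rho\le C\Big(\sqrt{\frac rH}+\frac{r\log(2H)}H\Big),\qquad \mathbb E\beta_R\le C\,\frac{\sqrt{p+r+\log H}+R}{\sqrt{pH}}.$$

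*Aligned initialization gives $\mathbb E\rho\le\sqrt{2/H}$ and $\mathbb E\beta_R\le C(\sqrt{d+\log H}+R)/\sqrt H$.*

Proof in Appendix D.1. Markov's inequality and the bound $\ell\le\log(2+d)$ give the following.

**Corollary 4.5 (A Head Count Valid on Every Dataset).** *Fix $B>0$ and $\varepsilon,\delta\in(0,1)$, and let $H\ge C(B,\varepsilon,\delta)\,d\log^2(2+d)$. For any dataset and either initialization, with probability at least $1-\delta$, the errors in (2) are at most $\varepsilon B$ and the relative errors in (3) and (4) are at most $\varepsilon$. This holds simultaneously for all labels, sample weights and horizons with $B_T\le B$, and for all admissible losses.*

**Theorem 4.6 (Any Fixed Depth).** *In Definition 3.3, the limit $K_\infty=\lim_{H\to\infty}\mathbb EK_0$ exists. There is $C_D$, depending only on the depth, such that with $K=K_\infty$,*

$$\mathbb E\rho+\mathbb E\beta_R\le\frac{\big(2np(1+R)\log(eH)\big)^{C_D}}{\sqrt H}$$

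*for all $H$ and $R$, all token matrices $X$, and all masks.*

Proof in Appendix D.2. The conclusions of Corollary 4.5 therefore hold at depth $D$ with $H$ polynomial in $n,p,B,1/\varepsilon,1/\delta$. Tokens may have arbitrary norms and may be arbitrarily close together. The proof moves all conditioning, including what builds up with depth, into one fixed linear map of the outputs.

### 4.2 Softmax Attention

**Theorem 4.7 (Polylogarithmically Many Heads).** *In Definition 3.4, take any $n$ inputs with $K_\infty\ne0$, and let $K=K_\infty$. Let $T\in(0,\infty]$, $B\ge1$ and $\varepsilon,\delta\in(0,1)$. Put*

$$q=\log\Big(\frac{en}\varepsilon\big(1+\min\{T,\,1/\lambda^+_{\min}(K_\infty)\}\big)\Big).$$

*If $H\ge C(d,p,\sigma)\,(\varepsilon\delta)^{-2}B^4q^{2k+10}$, then with probability at least $1-\delta$,*

$$\|f(\theta_t)-f^K_t\|_\infty\le\varepsilon\qquad\text{for all finite }t\le T,$$

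*simultaneously for all $y\in[-1,1]^n$ and $w\in[0,1]^n$ with $B_T\le B$.*

Proof in Appendix E. For $T=\infty$, the usual polynomial dependence on $1/\lambda^+_{\min}$ becomes polylogarithmic. For finite $T$, no eigenvalue bound is needed. With the other parameters fixed, the horizon can be taken as $\exp(c'H^{1/(2k+10)})$ for some $c'>0$, whereas an absolute curvature bound gives a horizon of order $\sqrt H$. Sequence length does not enter.

## 5 Discussion

**Why criterion (1) is too strong.** Criterion (1) compares the fluctuation in the top eigendirection with the eigenvalue in the bottom one. For aligned transductive attention, the fluctuation is a scalar multiple of the input Gram matrix, so it is small wherever the kernel is small. The lower bounds for (1) are thus compatible with Corollary 4.5.

**What to measure.** A large condition number alone is not evidence that influence estimates fail. In Theorem 4.3 their accuracy is controlled by $\beta B$, which depends on the labels as well as the inputs.

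## 6 Limitations

All training guarantees depend on $B$. This norm can be large when labels have substantial components along small eigenvalues, unless training is stopped early or regularized. Without centering, $y$ is replaced by the labels minus the initial outputs, which can also increase $B$.

Theorem 4.2 proves sharpness within the class of Definition 3.1. It does not show that randomly initialized networks incur the factor $\ell$. The exponents in Theorems 4.6 and 4.7 grow with depth and with the number of parameters per head, so these theorems do not certify deployed model sizes.

The trajectory results concern square-loss gradient flow. Normalization layers, Gaussian-initialized softmax and ReLU readouts are not covered. In particular, no claim is made about the frozen-attention ReLU model or the Adam experiments of Anonymous (2026). The relative influence bound is applied here only to linear attention.

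## 7 Conclusion

Under relative regularity, the worst-case cost of conditioning for lazy training is of order $\log\log\kappa$. For kernel solutions of bounded norm, linear attention of any fixed depth, without normalization, enters the kernel regime at a head count independent of conditioning. A uniformly initialized softmax layer with bounded tokens and fixed head dimensions pays at most a polylogarithmic factor.

# Supplementary Material

## A Proof of Theorem 4.1

It suffices to treat finite $T$. For use in Appendix E, the proof allows a continuous forcing term:

$$\dot\theta=-\nabla\mathcal L(\theta)+\zeta(t),\qquad\|\zeta(t)\|\le\eta/T,\qquad\eta\le cB.\tag{5}$$

The conclusion is the same, with $C\eta$ added to both bounds in (2).

### A.1 Whitened Coordinates

Since $\rho\le1/2$, the matrices $K_0$ and $K$ have the same null space. For $\alpha$ in that space, $\alpha^\top f$ has zero value and gradient at $\theta_0$ and zero Hessian on the ball. It therefore vanishes on the ball.

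Write $K_0=AA^\top$ with $A$ of full column rank. Then $f=A\phi$ on the ball, where $\phi=A^+f$, and $K=AS_\infty A^\top$ for some $S_\infty\succ0$. Put $V=D\phi$ and $S=VV^\top$. Definition 3.1 gives

$$V_0V_0^\top=I,\qquad\|S_\infty-I\|\le2\rho,\qquad\|V(\theta)-V(\theta')\|\le2\beta\|\theta-\theta'\|.\tag{6}$$

Also $\|Az\|_K=\|S_\infty^{-1/2}z\|$. On the ball of radius $3B$, it follows that $\|V\|\le2$ and $\|S-I\|\le C\beta B\le1/4$. Since $K(\theta)=ASA^\top$, (3) holds throughout this ball.

Put $\Lambda=A^\top\mathsf WA$ and $z^*=\Lambda^+A^\top\mathsf Wy$. The positive eigenvalues of $\Lambda$ are those of $\mathsf W^{1/2}K_0\mathsf W^{1/2}$. By the min–max principle they occupy at most $3N$ dyadic intervals. Define

$$x=\theta_t-\theta_0,\qquad z=\phi(\theta_t),\qquad g=\Lambda(z^*-z),\qquad u(t)=\int_0^tg .$$

Then $\dot x=V^\top g+\zeta$ and $\dot z=Sg+V\zeta$. For the linearized model, the corresponding paths are

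$$\bar z=\bar u=(I-e^{-t\Lambda})z^*,\qquad\bar x=V_0^\top\bar u .$$

The kernel flow is $f^K_t=Az^K(t)$, where $z^K=(I-e^{-tS_\infty\Lambda})z^*$.

**Lemma A.1 (Two Frozen Kernels).** *For all $t$, $\|z^K(t)-\bar u(t)\|\le C\rho\|\bar u(t)\|$. In particular, $\|\bar u(T)\|\le2B$.*

*Proof.* Let $\mathcal C$ be the boundary of $\{|\mu|>1/t,\ |\arg\mu|<3\pi/4\}$, oriented upward. Cauchy's formula and the resolvent identity give

$$z^K-\bar u=\frac1{2\pi i}\int_{\mathcal C}e^{\mu t}(\mu+S_\infty\Lambda)^{-1}(S_\infty-I)\Lambda(\mu+\Lambda)^{-1}z^*\,d\mu .$$

The matrix $S_\infty\Lambda$ is similar, through $S_\infty^{1/2}$, to a positive semidefinite matrix. Its resolvent therefore has norm at most $C/|\mu|$ on $\mathcal C$. For $\lambda\ge0$,

$$\Big|\frac\lambda{\mu+\lambda}\Big|\le\frac{C\lambda t}{1+\lambda t}\le C(1-e^{-\lambda t}),$$

so $\|\Lambda(\mu+\Lambda)^{-1}z^*\|\le C\|\bar u(t)\|$. Finally, $\int_{\mathcal C}|e^{\mu t}|\,|d\mu|/|\mu|$ is an absolute constant. The second claim follows from $\|z^K(T)\|\le(1+\rho)B$. ∎

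### A.2 Quadratic Variation and Length

For a vector- or matrix-valued path on $[0,\tau]$, define

$$[v]=\sup_{t_0<\dots<t_j}\Big(\sum_i\|v(t_i)-v(t_{i-1})\|^2\Big)^{1/2},\qquad\|v\|_*=\sup_t\|v(t)\|+[v].$$

The norm $\|\cdot\|_*$ is submultiplicative. If $v(0)=0$, then $\sup\|v\|\le[v]$.

**Lemma A.2 (Endpoint Young Inequality).** *Let $u$ be $C^1$ with $u(0)=0$, $[u]\le M$ and $\int\|\dot u\|\le QM$, where $Q\ge2$. For every $v$ of bounded variation,*

$$\Big|\int_0^\tau\langle v,\dot u\rangle\,dt\Big|\le CM\|v\|_*\log Q .$$

*Proof.* For $j\ge-1$, let the step function $u_j$ start at $0$ and be reset to the current value of $u$ whenever $\|u-u_j\|$ reaches $2^{-j}M$. Then $u_{-1}=0$, and $u_j$ has at most $n_j=\min(4^j,2^jQ)$ jumps.

Let $I_j=\sum_t\langle v(t),u_j(t)-u_j(t-)\rangle$. Integrating by parts between resets shows that $I_j$ differs from the integral by at most $2^{-j}M(\sup\|v\|+\operatorname{TV}(v))$. This tends to zero.

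For $j\ge0$, the function $u_j-u_{j-1}$ is bounded by $3\cdot2^{-j}M$ and has at most $2n_j$ jumps. Summation by parts and Cauchy–Schwarz give

$$|I_j-I_{j-1}|\le3\cdot2^{-j}M\big(\sup\|v\|+\sqrt{2n_j}\,[v]\big)\le CM\|v\|_*\min\big(1,\sqrt{2^{-j}Q}\big).$$

Summing over $j\ge0$ proves the lemma. ∎

**Lemma A.3 (Length).** *If $\tau\le T$ and $\|x\|\le3B$ on $[0,\tau]$, then $\int_0^\tau\|g\|\le CB(N+1)$.*

*Proof.* Fix $t\le\tau$. Let $P$ project onto the eigenspaces of $\Lambda$ with eigenvalue above $1/t$. Let $\lambda_+$ be the smallest such eigenvalue, or $\infty$ if there is none. Let $\lambda_-$ be the largest remaining eigenvalue, or $0$ if there is none.

Since $\|\bar u(T)\|\le2B$, one has $\|Pz^*\|\le4B$. With $\|z\|\le6B$, this gives $\|P(z^*-z)\|\le10B$. The inequality $\lambda\le(\lambda+1/T)(1-e^{-\lambda T})$ gives

$$\|(I-P)g\|+\|V\zeta\|\le\gamma:=8B(\lambda_-+1/T).$$

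Let $E(s)=\langle Pg,z^*-z\rangle\ge0$, evaluated at time $s$. Since $\|S-I\|\le1/4$,

$$\dot E=-2\langle Pg,Sg+V\zeta\rangle\le-\tfrac32\|Pg\|^2+2\gamma\|Pg\|\le-\|Pg\|^2+2\gamma^2 .$$

Use $E\le10B\|Pg\|$ for $s\le4/\lambda_+$, and $E\le\|Pg\|^2/\lambda_+$ for larger $s$. This yields

$$2sE\le\tfrac12s^2\|Pg\|^2+200B^2\,\mathbf 1_{\{s\le4/\lambda_+\}}.$$

Integrating $(s^2E)'$ over $[0,t]$ now gives

$$\int_0^ts^2\|Pg\|^2\,ds\le C(B^2/\lambda_++t^3\gamma^2).$$

By Cauchy–Schwarz and the bound on $(I-P)g$,

$$\int_{t/2}^t\|g\|\le CB\big((t\lambda_+)^{-1/2}+t\lambda_-+t/T\big).$$

Sum over $t=2^{-j}\tau$. Since $t\lambda_+>1$, the first terms with $\lambda_+$ in any one dyadic interval are dominated by a geometric series with bounded sum. Since $t\lambda_-\le1$, the same holds for the second terms. There are at most $3N$ such intervals, and the third terms sum to at most $2$. ∎

### A.3 Closing the Estimate

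In an eigenbasis of $\Lambda$, every coordinate of $\bar u$ is monotone and starts at zero. Hence $[\bar x]=[\bar u]\le\|\bar u(T)\|\le2B$.

Let $[0,\tau]\subseteq[0,T]$ be the largest interval on which $[x]\le3B$ and $[u]\le3B$. On this interval, (6) and Lemmas A.2 and A.3 give

$$\|V-V_0\|_*+\|S-I\|_*\le C\beta B,\qquad\Big|\int_0^\tau\langle v,g\rangle\Big|\le CB\ell\,\|v\|_*\tag{7}$$

for every $v$ of bounded variation.

Call a step function $\xi$ an *atom* if its values on successive steps satisfy $\sum_j\|\xi_j\|^2\le1$. Extend atoms by zero beyond $\tau$. For every $C^1$ path $h$,

$$[h]=\sup_{\xi\text{ an atom}}\int\langle\xi,\dot h\rangle .$$

In any partition, each step of an atom enters at most two nonzero increments. Thus $[\xi]\le2$ and $\|\xi\|_*\le3$.

**The dual path.** Put $h=u-\bar u$ and $\mathsf e=z-u$. Then $\dot{\mathsf e}=(S-I)g+V\zeta$ and $\dot h=-\Lambda(h+\mathsf e)$. Both paths start at zero, so

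$$\dot h(t)=-\int_0^t\Lambda e^{-(t-s)\Lambda}\dot{\mathsf e}(s)\,ds .$$

For an atom $\xi$, Fubini's theorem gives

$$\int\langle\xi,\dot h\rangle=-\int\langle\tilde\xi,\dot{\mathsf e}\rangle,\qquad\tilde\xi(s)=\int_0^\infty\Lambda e^{-a\Lambda}\xi(s+a)\,da .$$

In an eigenbasis, the $i$th coordinate of $\tilde\xi$ is either zero or an average of translates of the $i$th coordinate of $\xi$. With $m_i^2=\sum_j\xi_{j,i}^2$, it therefore satisfies $\sup|\tilde\xi_i|\le m_i$ and $[\tilde\xi_i]\le2m_i$.

Since $[\tilde\xi]^2\le\sum_i[\tilde\xi_i]^2$ and $\sum_im_i^2\le1$, it follows that $\|\tilde\xi\|_*\le3$, whatever the spectrum of $\Lambda$. Applying (7) to $v=(S-I)\tilde\xi$ gives $[h]\le C(\beta B^2\ell+\eta)$.

**The parameter path.** One has

$$x-\bar x=V_0^\top h+\int_0^t(V-V_0)^\top g+\int_0^t\zeta .$$

Test the middle term against an atom $\xi$ and apply (7) to $v=(V-V_0)\xi$. Altogether,

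$$[x-\bar x]+[u-\bar u]\le C(\beta B^2\ell+\eta).\tag{8}$$

For small $c$ the right side is at most $B/2$, so $[x],[u]\le5B/2$. The seminorm $[\cdot]$ of a $C^1$ path is continuous in the right endpoint. Hence $\tau=T$.

This proves (3) and the first bound in (2). For the second, Taylor's formula gives $\|z-\bar u\|\le\|x-\bar x\|+C\beta B^2$, and Lemma A.1 compares $\bar u$ with $z^K$. ∎

## B Proof of Theorem 4.2

Consider a head whose tokens are pairs $(a_j,b_j)\in\mathbb R^2\times\mathbb R^{N+1}$ and whose output is $\sum_j\langle w_K,a_j\rangle\langle w_V,b_j\rangle$. Every bilinear form in $(w_K,w_V)$ is its output on some sequence.

Put $\gamma=\beta/2$. Write $w_K=(\gamma^{-1}+s',s)$ and $w_V=(\gamma^{-1}+v_0,v)$ with $v\in\mathbb R^N$. Initialize $s,s',v_0,v$ at zero.

Let $\Omega_{jk}=1/(\pi(j-k))$ for $j\ne k$, and $\Omega_{jj}=0$. Hilbert's inequality states that $\|\Omega\|\le1$. The functions

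$$\phi_0=s+\gamma sv_0,\qquad\phi_j=v_j+\gamma s'v_j+\gamma s(\Omega v)_j\quad(1\le j\le N)$$

are bilinear in $(w_K,w_V)$. Their initial gradients are orthonormal. Every linear combination with a unit coefficient vector has Hessian norm at most $\sqrt2\gamma\le\beta$.

Take $f_0=\phi_0$ as the test output. Take training outputs $f_j=\sqrt{\lambda_j}\,\phi_j$ with $\lambda_j=2^{-j}$, weight one, and labels $y_j=B\sqrt{\lambda_j/N}$. With $K=K_0=\operatorname{diag}(1,\lambda_1,\dots,\lambda_N)$, the first two assertions hold.

The parameter $v_0$ receives no gradient, so the test output equals $s$. Use the notation of Appendix A, dropping the coordinate of $u$ that is identically zero. Then $\dot s=\gamma\langle\Omega v,\dot u\rangle$ and $\bar u_j=BN^{-1/2}(1-e^{-\lambda_jt})$. The trajectory converges by Lemma A.3.

For the linearized path, antisymmetry of $\Omega$ gives

$$\int_0^\infty\langle\Omega\bar u,\dot{\bar u}\rangle=\frac{B^2}{\pi N}\sum_{j>k}\frac1{j-k}\,\frac{\lambda_k-\lambda_j}{\lambda_k+\lambda_j}\ge\frac{B^2}{3\pi}\sum_{j=2}^N\frac1j\ge c_1B^2\ell ,$$

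where $c_1>0$ is absolute. With $h=u-\bar u$, integration by parts gives

$$\int_0^T\big(\langle\Omega v,\dot u\rangle-\langle\Omega\bar u,\dot{\bar u}\rangle\big)=\int_0^T\langle\Omega(v-\bar u),\dot u\rangle+\langle\Omega\bar u(T),h(T)\rangle-\int_0^T\langle\Omega^\top h,\dot{\bar u}\rangle .$$

Both $u$ and $\bar u$ have length at most $CBN$. By (8) and Lemma A.2, each term on the right has absolute value at most $C\beta B^3\ell^2$. Hence

$$s(\infty)\ge\gamma B^2\ell\,(c_1-C\beta B\ell).$$

This proves the third assertion when $\beta B\ell$ is small enough. ∎

## C Proof of Theorem 4.3

Use the coordinates of Appendix A.1. For a convex loss $L$, put $\pi(z)=-A^\top\nabla L(Az)/\lambda$. Convexity gives $\langle\pi(z)-\pi(z'),z-z'\rangle\le0$.

**A comparison estimate.** Let $x'$ be a stationary displacement in the ball, with whitened output $z'$ and Jacobian $V'$. Stationarity reads $x'=V'^\top\pi(z')$, so $\|\pi(z')\|\le6B$.

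Let $x$ be any point of the ball, with corresponding $z,V,S$. The minimizer $\hat x$ of the objective linearized at $x$ satisfies $\hat x=V^\top\pi(\hat z)$, where $\hat z=z+V(\hat x-x)$. Put $b=\pi(z')-\pi(\hat z)$. By (6) and Taylor's formula,

$$x'-\hat x=V^\top b+O(\beta B\|x'-x\|),\qquad z'-\hat z=Sb+O(\beta B\|x'-x\|).$$

Since $\langle b,z'-\hat z\rangle\le0$ and $S\succeq I/2$, it follows that $\|b\|\le C\beta B\|x'-x\|$. Therefore

$$\|x'-\hat x\|+\|z'-\hat z\|\le C\beta B\|x'-x\|.\tag{9}$$

The constant does not depend on $\lambda$ or on the loss.

**Existence.** Write $v_L=Az^K$, so that $z^K=S_\infty\pi(z^K)$. Linearizing at $x=0$ gives $\hat z=\pi(\hat z)$. Hence

$$z^K-\hat z=\pi(z^K)-\pi(\hat z)+O(\rho B).$$

The convexity inequality gives $\|z^K-\hat z\|\le C\rho B$. In particular, $\|\hat x\|=\|\hat z\|\le2B$.

Suppose a minimizer of $\Phi_L$ over the ball lies on its boundary. By the Lagrange condition, it is stationary for the objective with some ridge $\lambda'\ge\lambda$. Increasing the ridge cannot increase the norm of the linearized minimizer. Thus (9), applied with $x=0$ and ridge $\lambda'$, gives $3B\le2B+C\beta B^2$. This is false for small $c$, so the minimizer is interior and stationary.

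Estimate (9) at $x=0$, together with the bound on $z^K-\hat z$, gives the stated distance to $v_L$.

**Uniqueness.** If $x$ is also stationary for the same loss, then $\hat x=x$, and (9) forces $x'=x$.

**Influence.** Let $x$ and $x'$ be stationary for $L$ and $L'$ respectively. Write $x=V^\top\pi_1$ and $x'=V'^\top\pi_2$, where $\|\pi_2\|\le6B$. As above,

$$x'-x=V^\top(\pi_2-\pi_1)+O(\beta B\|x'-x\|),\qquad z'-z=S(\pi_2-\pi_1)+O(\beta B\|x'-x\|).$$

Eliminating $\pi_2-\pi_1$ gives $\|x'-x\|\le C\|z'-z\|$. Insert this into (9) for the loss $L'$. Since $\Delta=A(z'-z)$ and $\hat\Delta=A(\hat z-z)$, this is (4). ∎

## D Proofs for Linear Attention

### D.1 Proof of Theorem 4.4

Rescaling $f$ changes neither $\rho$ nor $\beta_R$, so assume $s=\|M\|_F=1$. Put $u=X^\top\alpha$. Apart from the factor $a_h/\sqrt H$, one head contributes $F=u^\top W_QW_K^\top Mw_V$ to $\alpha^\top f$. Differentiation gives

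$$\|\nabla F\|^2=\|W_K^\top Mw_V\|^2\|u\|^2+u^\top W_Q\Sigma W_Q^\top u,\qquad\Sigma=\|Mw_V\|^2I+W_K^\top M^2W_K,$$

$$\|\nabla^2F\|\le2\big(\|u\|\,\|Mw_V\|+\|u\|\,\|MW_K\|+\|W_Q^\top u\|\big).\tag{10}$$

The full Hessian is block diagonal across heads.

**Independent initialization.** Here $\alpha^\top K\alpha=3p\|u\|^2$. The variable $\|W_K^\top Mw_V\|^2/p$ has mean $1$ and second moment at most $9$. The variable $\tau_h=\operatorname{tr}\Sigma_h/p$ is a nonnegative Gaussian quadratic form of mean $2$, so it is subexponential with an absolute constant. The averages of both variables over heads deviate from their means by $O(H^{-1/2})$ in expectation.

Condition on the keys and values. On the row space of $X$, the matrix $p^{-1}\sum_hW_Q^h\Sigma_h(W_Q^h)^\top$ has the law of $\sum_j\omega_jg_jg_j^\top$. Here the $g_j\in\mathbb R^r$ are independent standard Gaussians, and the $\omega_j$ list the eigenvalues of all $\Sigma_h/p$. Thus

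$$\sum_j\omega_j=\sum_h\tau_h,\qquad\|\omega\|_2^2\le\sum_h\tau_h^2,\qquad\|\omega\|_\infty\le\max_h\tau_h .$$

Bernstein's inequality, applied on a $1/4$-net of the sphere with at most $9^r$ points, gives

$$\mathbb E\Big\|\sum_j\omega_j(g_jg_j^\top-I)\Big\|\le C\big(\sqrt r\,\|\omega\|_2+r\|\omega\|_\infty\big).$$

Take expectations, use $\mathbb E\max_h\tau_h\le C\log(2H)$, and divide by $H$. This bounds $\mathbb E\rho$.

For unit $u$ in the row space, the terms in (10) are bounded by $\|Mw_V\|$, $\|MW_K\|_F$, and the norm of $W_Q^\top$ on that space. Each is $1$-Lipschitz in the parameters and has mean at most $\sqrt p+\sqrt r$. By Gaussian concentration, the maximum over heads adds $C\sqrt{\log H}$ in expectation. Moving within the ball adds at most $R$. Dividing by $\sqrt{3pH}$ bounds $\mathbb E\beta_R$.

**Aligned initialization.** Here $\|\nabla F\|^2=\frac{d^2}4\|Mu\|^2+d\|Mw_V\|^2\|u\|^2$. The only random coefficient, $d\|Mw_V\|^2$, has mean $1$ and variance at most $2$. Hence $\alpha^\top K\alpha\ge\|u\|^2$ and $\mathbb E\rho\le\sqrt{2/H}$. The curvature bound follows from (10) and $\|W_Q\|=\|W_K\|=\sqrt{d/2}$ at initialization. ∎

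### D.2 Proof of Theorem 4.6

**Step 1: Moving the conditioning to the output.** Assume $X\ne0$. Factor $X^\top=E_0\mathsf A$, where $E_0$ has at most $n$ orthonormal columns. The first hidden state is then $Z=U\mathsf A$ with $U=W_EE_0$.

Suppose a block receives $Z=U\mathsf A$, where $\mathsf A$ is deterministic and has at most $n$ rows. Compute $\tilde{\mathsf q},\tilde{\mathsf k},\tilde{\mathsf v}$ from $U$ in place of $Z$. For an attention block, define the rows of $\tilde{\mathsf o}$ and the columns of $\mathsf A'$ by

$$\tilde{\mathsf o}_{hb}=p^{-1/2}\sum_{b'}\tilde{\mathsf q}_{hb'}\otimes\tilde{\mathsf k}_{hb'}\otimes\tilde{\mathsf v}_{hb},\qquad\mathsf A'_i=\sum_j\mu_{ij}\,\mathsf A_i\otimes\mathsf A_j\otimes\mathsf A_j .$$

For a gated block, use $\tilde{\mathsf q}_{hb}\otimes\tilde{\mathsf k}_{hb}$ and $\mathsf A_i\otimes\mathsf A_i$. In both cases $\mathsf o=\tilde{\mathsf o}\mathsf A'$. Now factor and define

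$$\begin{pmatrix}\mathsf A\\ \mathsf A'\end{pmatrix}=E\,\mathsf A^{\rm new},\qquad U^{\rm new}=\big(U,\ m^{-1/2}W_O\tilde{\mathsf o}\big)E,$$

where $E$ has at most $n$ orthonormal columns. The block outputs $U^{\rm new}\mathsf A^{\rm new}$. The matrices $E$ and $\mathsf A$ depend on neither $\theta$ nor $H$.

After the last block, and before centering, $f=\mathsf A^\top\phi$ with $\phi=U^\top a/\sqrt m$. Let $S_0=D\phi\,D\phi^\top$ at initialization, so that $K_0=\mathsf A^\top S_0\mathsf A$. Steps 4 and 5 show that $\mathbb ES_0$ has a limit $S_\infty\succeq I$. Then $\alpha^\top K_\infty\alpha\ge\|\mathsf A\alpha\|^2$, and hence

$$\rho\le\|S_0-S_\infty\|,\qquad\beta_R\le\sqrt n\,\max_i\sup_{\|\theta-\theta_0\|\le R}\|\nabla^2\phi_i\|.\tag{11}$$

The data and masks now enter only through matrices with orthonormal columns.

**Step 2: Moments at initialization.** Write the computation of $U$ as a sequence of states $Y_0=W_EE_0,Y_1,\dots,Y_J=U$ with $J=O(D)$. Each state has $m$ rows and $O(n^3)$ columns. Each layer is of one of two types.

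- A *mixing* layer multiplies some columns by $W/\sqrt m$, for a weight matrix $W$ used nowhere else.
- A *local* layer applies the same polynomial map to the $p$ rows of each head. The map has degree at most $3$ and coefficients bounded by $1$.

Fix $i$ and put $\Gamma_j=\sqrt m\,\partial\phi_i/\partial Y_j$, so $\Gamma_J=ae_i^\top$. Let $\Xi$ be $2$ plus the maximum, at initialization, of all $\|W\|/\sqrt m$ for mixing matrices and of all absolute entries of the $Y_j$ and $\Gamma_j$.

The entries of $Y_0$ are standard Gaussian. An entry produced by a mixing layer is conditionally Gaussian, with variance equal to the mean square of an input column. By induction and Hölder's inequality, every entry of every $Y_j$ has $L^s$ norm at most $(2nps)^{C_D}$ for $s\ge2$. Also, $\|W\|/\sqrt m$ has $L^s$ norm at most $C\sqrt s$.

Given all weights except $a$, an entry of $\Gamma_j$ is Gaussian. Its standard deviation is at most the product of the operator norms of the later layer Jacobians. This product is polynomial in $np$, the normalized matrix norms and the largest forward entry.

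There are at most $H(2np)^{C_D}$ entries. Bounding maxima by moments of order $s$ plus the logarithm of this number gives

$$\|\Xi\|_{L^s}\le\big(2nps\log(eH)\big)^{C_D}.\tag{12}$$

**Step 3: Derivatives on the ball.** Call a quantity *tame* if it is at most $(2np(1+R)\Xi)^{C_D}$ throughout the ball. A superscript $0$ denotes initialization.

The quantities $\|Y_j-Y_j^0\|_F$ are tame, by forward induction from $\|Y_0-Y_0^0\|_F\le R$. For a mixing layer, use

$$m^{-1/2}\|WY-W^0Y^0\|_F\le m^{-1/2}\|W\|\,\|Y-Y^0\|_F+Rm^{-1/2}\|Y^0\|_F .$$

A local layer has a tame Lipschitz constant on matrices with tame entries.

The quantities $\|\Gamma_j-\Gamma_j^0\|_F$ are tame, by backward induction. For a mixing layer, use the same inequality with $W^\top$. A local layer $\Psi$ acts head by head, so $\|(D\Psi(Y)-D\Psi(Y^0))^\top\Gamma^0\|_F$ is at most a tame multiple of $\|Y-Y^0\|_F$. Consequently, all entries of $Y_j$ and $\Gamma_j$ are tame.

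Differentiate along a line in parameter space with unit velocity. The same forward induction shows that $\|\dot Y_j\|_F$ is tame. Hence $\|\nabla\phi_i\|$ is tame. The second-order chain rule gives

$$\sqrt m\,\ddot\phi_i=2\dot a^\top\dot Y_Je_i+\sum_{j=1}^J\langle\Gamma_j,Q_j\rangle .$$

Here $Q_j=2\dot W\dot Y_{j-1}/\sqrt m$ on the affected columns of a mixing layer, and $Q_j=D^2\Psi[\dot Y_{j-1},\dot Y_{j-1}]$ for a local layer.

In both cases the sum of the absolute entries of $Q_j$ is tame. For a mixing layer this follows from Cauchy–Schwarz. For a local layer the sum is at most a tame multiple of $\|\dot Y_{j-1}\|_F^2$. Thus $\sqrt m\,\|\nabla^2\phi_i\|$ is tame.

**Step 4: The limit and its rate.** The gradient of an entry of $S_0$ is $\nabla^2\phi_i\nabla\phi_j+\nabla^2\phi_j\nabla\phi_i$. The Gaussian Poincaré inequality, Step 3 and (12) give

$$\mathbb E\|S_0-\mathbb ES_0\|\le(2np\log(eH))^{C_D}/\sqrt H,\qquad\|\mathbb ES_0\|\le(2np\log(eH))^{C_D}.$$

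Expand an entry of $S_0$ into monomials in the weights. Each term carries a power of $H^{-1/2}$ and a sum over head indices. The power and the number of indices are bounded in terms of $D$.

The expectation of a term depends on its head indices only through which of them coincide. The number of tuples with a given coincidence pattern is a polynomial in $H$. Hence $\mathbb ES_0$ is a Laurent polynomial in $\sqrt H$, valid for all $H\ge1$, with degrees bounded in terms of $D$.

Its polylogarithmic growth excludes positive powers, so it has a limit $S_\infty$. Interpolating at a number of initial values $H=1,2,\dots$ that depends only on $D$ bounds every coefficient by $(2np)^{C_D}$. Therefore

$$\|\mathbb ES_0-S_\infty\|\le(2np)^{C_D}/\sqrt H .$$

**Step 5: Nondegeneracy.** The readout parameters give $S_0\succeq U^\top U/m$. By Fatou's lemma, it suffices to show that $U^\top U/m\to I$ in probability. This holds for $W_EE_0$.

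Suppose it holds at the input of a block, and put $\Sigma=U^\top U/m$. Given $U$, the rows of $\tilde{\mathsf q},\tilde{\mathsf k},\tilde{\mathsf v}$ are independent centered Gaussians with covariance $\Sigma$. Each row of $\tilde{\mathsf o}$ therefore has second moment $\Sigma^{\otimes3}$, or $\Sigma^{\otimes2}$ in a gated block. Heads are conditionally independent, so Chebyshev's inequality gives $\tilde{\mathsf o}^\top\tilde{\mathsf o}/m\to I$.

The matrix $W_O$ is independent of $U$ and $\tilde{\mathsf o}$. Hence the Gram matrix of $(U,m^{-1/2}W_O\tilde{\mathsf o})$, divided by $m$, also tends to $I$. Multiplication by $E$ preserves this limit, since $E^\top E=I$.

Thus $S_\infty\succeq I$. Combining (11), (12) and Steps 3 and 4 proves the theorem. ∎

## E Proof of Theorem 4.7

Constants in this appendix may depend on $d,p,\sigma$. Put $\bar q=C_1q$, where $C_1\ge1$ is chosen in Step 3. The constants in Steps 1 and 2 do not depend on $C_1$.

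Let $\nu=e^{-\bar q}$ if $T\le1/\lambda^+_{\min}(K_\infty)$, and let $\nu=0$ otherwise. Put $K_\nu=K_\infty+\nu I$ and $|\alpha|_\nu=(\alpha^\top K_\nu\alpha)^{1/2}$. In both cases the positive eigenvalues of $K_\nu$ are at least $e^{-\bar q}$, and $n\le e^{\bar q}$.

Write $F_\alpha=\sum_i\alpha_i\psi_i$, so that $\alpha^\top K_\infty\alpha=\mathbb E\|\nabla F_\alpha(\vartheta)\|^2$.

**Step 1: Pointwise bounds from mean-square bounds.** There is $r_0=c\bar q^{-2}$ such that, on $[-\sigma-2r_0,\sigma+2r_0]^k$ and for every $\alpha$,

$$\|\nabla F_\alpha\|\le C\bar q^{\,k}|\alpha|_\nu,\qquad\|\nabla^2F_\alpha\|\le C\bar q^{\,k+2}|\alpha|_\nu.\tag{13}$$

To prove this, let $\mathcal E_\varrho$ be the filled Bernstein ellipse of parameter $\varrho$ around $[-\sigma,\sigma]$. For some fixed $\varrho>1$, all logits $s_j$ have imaginary part at most $\pi/4$ in absolute value on a neighborhood of $\mathcal E_\varrho^k$. There, $|\sum_je^{s_j}|\ge2^{-1/2}\sum_j|e^{s_j}|$.

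Hence $\psi_i$ and $\nabla\psi_i$ are holomorphic and bounded by $C$ on $\mathcal E_\varrho^k$, regardless of sequence length. If $K_\nu\alpha=0$, then $\nabla F_\alpha$ vanishes identically by analyticity. So assume $\alpha\in\operatorname{range}K_\nu$. On $\mathcal E_\varrho^k$,

$$\|\nabla F_\alpha\|\le C\sqrt n\,\|\alpha\|\le Ce^{\bar q}|\alpha|_\nu .$$

Three classical facts are now applied in each variable (see Trefethen, 2013).

1. A holomorphic function bounded by $M$ on $\mathcal E_\varrho$ has $j$th Chebyshev coefficient at most $2M\varrho^{-j}$ in absolute value.
2. The maximum modulus of a degree-$j$ polynomial on the interval is at most $j+1$ times its root mean square. This follows from its Legendre expansion.
3. Its maximum modulus on $\mathcal E_\varrho$ is at most $\varrho^j$ times that on the interval, for every $\varrho>1$.

Truncate the Chebyshev series of $\nabla F_\alpha$ at degree $j=\lceil C\bar q\rceil$ in each variable, and call the result $P$. By facts 1 and 3, the error on $\mathcal E_{\sqrt\varrho}^k$ is at most $|\alpha|_\nu$ when this $C$ is large enough. So $P$ has root mean square at most $2|\alpha|_\nu$ on the cube.

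By facts 2 and 3, $\|P\|\le C(j+1)^k|\alpha|_\nu$ on $\mathcal E_{1+1/j}^k$. The same bound then holds there for $\nabla F_\alpha$. This ellipse contains the complex $c/j^2$-neighborhood of the interval, so Cauchy's estimate gives (13).

**Step 2: A regular auxiliary model.** Choose a smooth function $\chi$ that equals the identity on $[-\sigma-r_0,\sigma+r_0]$ and takes values in $[-\sigma-2r_0,\sigma+2r_0]$, with $|\chi'|\le1$ and $|\chi''|\le C/r_0$. Let $f^\chi$ be the model with $\chi$ applied to every parameter. Define

$$\tilde f(\theta,b)=f^\chi(\theta)+\sqrt\nu\,b,\qquad b\in\mathbb R^n,\quad b_0=0 .$$

Its initial kernel is $K_0+\nu I$. Take $K_\nu$ as its reference kernel. The Hessian is block diagonal across heads, so (13) gives $\beta\le C\bar q^{\,k+2}/\sqrt H$ at every radius.

After whitening by $K_\nu$ on its range, the single-head kernels are i.i.d. positive semidefinite matrices. Their mean is at most $I$, and by (13) their norm is at most $C\bar q^{\,2k}$. For $H\ge\bar q^{\,2k+1}$, the matrix Bernstein inequality (Tropp, 2012) gives

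$$\mathbb E\rho\le C\sqrt{\bar q^{\,2k}\log(2n)/H}.$$

Thus $\rho\le C\delta^{-1}\bar q^{\,k+1/2}/\sqrt H$ with probability at least $1-\delta$. This event does not depend on $y$ or $w$. The rest of the proof takes place on it.

**Step 3: Removing $b$.** Let $\theta_t$ be the gradient flow for $f^\chi$. Then $(\theta_t,0)$ solves (5) for $\tilde f$, with

$$\zeta=\big(0,\ \sqrt\nu\,\mathsf W(f^\chi(\theta_t)-y)\big).$$

The loss decreases, so $\|\zeta\|\le\sqrt{\nu n}$. Take $\eta=T\sqrt{\nu n}$ if $\nu>0$, and $\eta=0$ otherwise.

Suppose $\nu>0$. The kernel flow for $K_\nu$ is $K_\nu\gamma_t^\nu$, where

$$\gamma^\nu_t=\mathsf W^{1/2}\int_0^te^{-s\mathsf W^{1/2}K_\nu\mathsf W^{1/2}}\,ds\;\mathsf W^{1/2}y .$$

One has $\|\gamma_t^\nu\|\le T\sqrt n$, and Duhamel's formula gives $\|\gamma^\nu_t-\gamma^0_t\|\le\nu T^2\sqrt n$. Also $\|K_\infty\|\le Cn$ and $n(1+T)\le e^q$. It follows that each of the following is at most $C\sqrt\nu\,e^{2q}$:

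- the forcing bound $\eta$;
- the Euclidean distance between the kernel flows for $K_\nu$ and $K_\infty$;
- the difference between their norms $B_T$.

Since $\varepsilon\ge e^{-q}$, a large $C_1$ makes all three at most $c_*\varepsilon\bar q^{-2}$, for any prescribed $c_*>0$. When $\nu=0$, all three vanish. In particular, the kernel solution for $K_\nu$ has norm at most $2B$.

Now $\ell\le C\bar q$. If the constant in the hypothesis on $H$ is large enough, Step 2 gives

$$\rho B+\beta B^2\ell+\eta\le2c_*\varepsilon\bar q^{-2}.$$

Apply the forced form of Theorem 4.1 to $\tilde f$, with $2B$ in place of $B$. The diagonal of $K_\nu$ is bounded, so

$$\|f^\chi(\theta_t)-f^{K_\infty}_t\|_\infty\le Cc_*\varepsilon\le\varepsilon$$

for small $c_*$. Moreover, $(\theta_t,0)$ stays within $Cc_*\bar q^{-2}$ of the linearized flow of $\tilde f$.

**Step 4: Removing $\chi$.** By Lemma A.1, the displacement of that linearized flow has norm at most $4B$. It has the form $D\tilde f(\theta_0,0)^\top\alpha$, so $|\alpha|_\nu\le CB$.

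Its block for head $h$ is $a_hH^{-1/2}\nabla F_\alpha(\vartheta_h(0))$. By (13), this has norm at most $C\bar q^{\,k}B/\sqrt H$. Every head of $\theta_t$ therefore moves by at most

$$C\bar q^{\,k}B/\sqrt H+Cc_*\bar q^{-2}<r_0,$$

provided $c_*$ is small and the constant in the hypothesis on $H$ is large. Thus $\chi$ is the identity near the entire trajectory. By uniqueness, $\theta_t$ is the gradient flow of the original softmax model, and $f^\chi(\theta_t)=f(\theta_t)$. ∎
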